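\documentclass{article}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Lock-in, coexistence, and oscillations: The role of bridge technologies in the replicator dynamics with adjustment costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the replicator dynamics with adjustment costs of Radi and Westerhoff (2024) to several technologies, with constant profits and a positive cost for each conversion, and ask when an industry must lock in to one technology. Call a technology a \emph{bridge} if some conversion is cheaper through it than directly. For three technologies the answer is exact: almost every orbit converges to a single technology, for every intensity of choice and all profits without ties, if and only if there is at most one bridge. Otherwise, a high intensity of choice and suitable profits produce stable coexistence or permanent oscillations. If exactly two of the three are bridges, subsidizing one of them lowers its share at every linearly stable mixed equilibrium. For any number of technologies, having at most one bridge excludes stable coexistence and, in continuous time and without ties, implies lock-in. Reversible costs also imply lock-in. At a high intensity of choice, only an odd number of technologies can coexist stably.
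\end{abstract}

\section{Introduction}

Firms that leave a brown technology need not move straight to a green one. They may pass from coal to renewables by way of gas, or from combustion engines to batteries by way of hybrids. Such a route can be cheaper than direct conversion, but it raises the concern that the transition will stop halfway (G\"ursan and de Gooyert (2021)).

Radi and Westerhoff (2024) introduce a replicator dynamics in which firms weigh profits net of the cost of leaving their current technology. Their model has two technologies, so no indirect route exists. When profits are constant, adjustment costs influence which technology wins, but almost every orbit has a single winner.

We ask for which adjustment costs this remains true when there are more technologies. Profits are kept constant throughout. Without adjustment costs the most profitable technology would then take over, so any coexistence or oscillation is caused by the costs. One might expect neither, because a cost of switching makes each technology best at retaining its own users.

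We treat three classes of costs in turn. First, costs are \emph{reversible} if every tour through the technologies costs the same in both directions. For these we find a Lyapunov function and show that almost every orbit converges to a single technology.

Second, a technology is a \emph{bridge} if some conversion is cheaper through it than directly. With at most one bridge, every mixed equilibrium is unstable. Barring ties, almost every orbit again converges to a single technology. We prove this for three technologies in discrete time and for any number in continuous time.

Third, with three technologies the bound of one bridge is sharp in a strong sense. For \emph{every} cost matrix with at least two bridges, and every sufficiently high intensity of choice, some profits produce stable coexistence and others produce permanent oscillations. This completes our main result, Theorem \ref{Thm}. We also show that a subsidy can work against its recipient, and that at a high intensity of choice the number of stably coexisting technologies must be odd.

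Section \ref{Lit} discusses earlier work and Section \ref{Setup} defines the model. Sections \ref{SecRev}--\ref{SecTwo} treat the three classes of costs, and Section \ref{Conc} sums up. Appendix \ref{AppA} collects general properties of the model. The proofs are in Appendix \ref{AppB}.

\section{Related literature}\label{Lit}

\subsection{Lock-in and switching costs}

Lock-in through increasing returns goes back to Arthur (1989), and Zeppini (2015) studies it for clean and dirty technologies. The result closest to ours is Proposition 2 of Radi and Westerhoff (2024), which describes the global dynamics for two technologies with constant profits. They go on to add a rival firm whose choice affects profits. We keep their revision protocol and enlarge the set of technologies instead.

Norman (2009) studies switching costs under best-response dynamics with mutations, and Guney and Richter (2022) build them into an equilibrium concept. Alutto et al.\ (2026) obtain coexistence of many technologies in a different model, where adopters become dissatisfied at exogenous rates. We know of no earlier criterion on a matrix of switching costs that separates lock-in from coexistence under the present dynamics.

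\subsection{Methods}

Our map is a step of the algorithm of Blahut (1972) in which the source distribution is replaced by the current iterate. Proposition \ref{PropRev} is an analogue of the increase of mean fitness (Kingman (1961)) and of convergence (Losert and Akin (1983)) for the selection equation, which is a different map. Its proof uses the \L ojasiewicz inequality as in Absil et al.\ (2005).

Volume arguments in logarithmic coordinates are classical for the replicator equation, see Eshel and Akin (1983) and Hofbauer and Sigmund (1998). Our addition is the weight in Lemma \ref{LemBridge}, which compensates for one bridge. We also use a planar fixed point theorem of Franks (1988) and the standard argument that unstable equilibria attract a null set (Lee et al.\ (2019)). Odd numbers of coexisting types are known, for a different reason, from competitive tournaments (Allesina and Levine (2011)).

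\section{Model setup}\label{Setup}

There are $n\ge2$ technologies. Technology $i$ earns a constant profit $\Pi_i$. Converting from $i$ to $j\ne i$ costs $C_{ij}>0$, and $C_{ii}=0$. The state $x$ lies in the simplex $\Delta$ with vertices $e_1,\dots,e_n$, and we read $x_i$ as the share of firms using $i$. Given the intensity of choice $\beta>0$, a firm using $i$ adopts $j$ with probability $P_{ij}(x)$, and $x(t+1)=T(x(t))$, where
\begin{equation}\label{Map}
P_{ij}(x)=\frac{x_j e^{\beta(\Pi_j-C_{ij})}}{\sum_k x_k e^{\beta(\Pi_k-C_{ik})}},
\qquad
T_j(x)=\sum_i x_iP_{ij}(x).
\end{equation}
For $n=2$ this is model (11) of Radi and Westerhoff (2024). If firms revise at independent random times, the corresponding model is
\begin{equation}\label{Flow}
\dot x=T(x)-x.
\end{equation}
Statements refer to \eqref{Map} unless \eqref{Flow} is mentioned.

An equilibrium is \emph{mixed} if it is not a vertex, and \emph{inner} if all shares are positive. It is \emph{linearly stable} if all its eigenvalues have modulus below one, and \emph{linearly unstable} if some eigenvalue has modulus above one. Vertex $e_i$ is \emph{strict} if $\Pi_i>\Pi_j-C_{ij}$ for all $j\neq i$. Profits have \emph{no ties} if $\Pi_i\neq\Pi_j-C_{ij}$ whenever $i\ne j$. The model exhibits \emph{lock-in} if Lebesgue-almost every orbit converges to a vertex, which may depend on the initial state.

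Technology $j$ is a \emph{bridge} if
\[
C_{ij}+C_{jk}<C_{ik}\qquad\text{for some } i,k.
\]
Thus there is no bridge exactly when the costs satisfy the triangle inequality.

\section{Dynamics of the model with reversible adjustment costs}\label{SecRev}

Costs are \emph{reversible} if $C_{ij}+C_{jk}+C_{ki}=C_{ik}+C_{kj}+C_{ji}$ for all $i,j,k$. This is automatic for $n=2$. It also holds for symmetric costs, and for costs that add a scrapping charge for the old technology to an installation charge for the new one. For reversible costs the matrix
\[
S_{ij}=\exp\big(\beta(\Pi_i+\Pi_j-C_{ij}-C_{1i}+C_{i1})\big)
\]
is symmetric.

\begin{proposition}\label{PropRev}
Let the costs be reversible. For all $n$, $\beta$ and profits:
\begin{itemize}
\item[(1)] $W(x)=x^{\top}Sx$ satisfies $W(T(x))>W(x)$ unless $x$ is an equilibrium;
\item[(2)] every orbit converges to an equilibrium;
\item[(3)] every mixed equilibrium is linearly unstable, and the model exhibits lock-in.
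\end{itemize}
\end{proposition}

Lock-in can therefore fail only if some tour is cheaper in one direction than in the other.

\section{Dynamics of the model with at most one bridge}\label{SecOne}

We now drop reversibility and restrict the number of bridges.

\begin{proposition}\label{PropOne}
Suppose that at most one technology is a bridge, and let $\beta>0$.
\begin{itemize}
\item[(1)] For all $n$ and all profits, every mixed equilibrium is linearly unstable.
\item[(2)] For $n=3$ and profits without ties, almost every orbit of \eqref{Map} converges to a strict vertex.
\item[(3)] For all $n$ and profits without ties, almost every orbit of \eqref{Flow} converges to a strict vertex.
\end{itemize}
\end{proposition}

Consider three technologies on a ladder, where jumping between the two ends costs at least as much as either step in the same direction. Only the middle technology can be a bridge. By part (2), barring ties, the industry almost surely settles on one technology, however cheap the route through the middle may be.

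\section{Dynamics of the model with two or more bridges}\label{SecTwo}

\subsection{Three technologies: coexistence, oscillations, and the criterion for lock-in}

Let $n=3$, with at least two bridges. As shown in Appendix \ref{AppB}, the technologies can then be labelled $B$, $H$, $G$ so that
\begin{equation}\label{Two}
C_{BH}+C_{HG}<C_{BG},\qquad C_{HG}+C_{GB}<C_{HB}.
\end{equation}
We call them brown, hybrid and green for ease of interpretation. For a parameter $\alpha>0$, consider the profits
\begin{equation}\label{Profits}
\Pi_H=\Pi_B+C_{BH}-\frac{\log2}{\beta},\qquad \Pi_G=\Pi_H+C_{HG}+\frac{\log\alpha}{\beta}.
\end{equation}

\begin{proposition}\label{PropTwo}
Fix costs satisfying \eqref{Two}, let profits be given by \eqref{Profits}, and put $\alpha^*=(3+\sqrt{29})/5\approx1.677$.
\begin{itemize}
\item[(1)] If $\alpha^*<\alpha<2$, then for all large $\beta$ there is a linearly stable inner equilibrium.
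\item[(2)] If $3/2<\alpha<\alpha^*$, then for all large $\beta$ there is a nonempty open set of initial states whose orbits stay in a compact subset of the interior of $\Delta$. Almost all of these orbits fail to converge.
\end{itemize}
For each such $\beta$ the profits have no ties, and the conclusion survives small changes of profits and costs.
\end{proposition}

Propositions \ref{PropOne} and \ref{PropTwo} together give the criterion.

\begin{theorem}\label{Thm}
For three technologies, the following properties of the cost matrix are equivalent.
\begin{itemize}
\item[(a)] At most one technology is a bridge.
\item[(b)] The model exhibits lock-in for every $\beta>0$ and all profits without ties.
\item[(c)] No choice of $\beta>0$ and profits yields an asymptotically stable mixed equilibrium.
\end{itemize}
\end{theorem}

The mechanism resembles a predator and its prey. The green technology gains users almost only from the hybrid. As it grows it drains the hybrid, which brown firms then imitate less often. Green firms in turn drift back to the widespread brown technology. The transition stalls although $\Pi_G>\Pi_H>\Pi_B$ for large $\beta$.

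In the proof of Proposition \ref{PropTwo} the hybrid and green shares are exponentially small in $\beta$, but coexistence does not require tiny shares. Take $\beta=1$, $(\Pi_B,\Pi_H,\Pi_G)=(1,1,1+\log3)$ and
\[
\big(e^{-C_{ij}}\big)=\begin{pmatrix}1&4/5&2/555\\ 1/250&1&74/75\\ 111/125&3/25&1\end{pmatrix}.
\quad\text{At } x=\frac{(10,1,1)}{12},\quad
P=\begin{pmatrix}0.925&0.074&0.001\\0.01&0.25&0.74\\0.74&0.01&0.25\end{pmatrix}.
\]
This state is an equilibrium. In the notation of Lemma \ref{LemGen}, $\mu_1+\mu_2\approx-0.2129$ and $\mu_1\mu_2\approx0.0607$, so its eigenvalues are complex with modulus about $0.92$. In this stable state, $3/16$ of all firms pay an adjustment cost in every period.

\subsection{Effects of a subsidy}

The next result is not restricted to large $\beta$ or to the profits \eqref{Profits}.

\begin{proposition}\label{PropSub}
Let $n=3$, let \eqref{Two} hold, and suppose that $B$ is not a bridge. For any $\beta$ and profits, a linearly stable mixed equilibrium depends smoothly on $\Pi_G$ and satisfies
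\[
\frac{\partial x_G}{\partial\Pi_G}\le-\beta\,x_G(1-x_G)<0.
\]
\end{proposition}

At such an equilibrium, a small subsidy to green production lowers the long-run green share. By contrast, reducing direct conversion costs until no detour pays removes stable coexistence, by Theorem \ref{Thm}. It does not ensure that the green technology wins.

\subsection{The number of coexisting technologies}

\begin{proposition}\label{PropOdd}
\begin{itemize}
\item[(1)] If $\beta\min_{i\ne j}C_{ij}>\log(n-1)$, every equilibrium with an even number of technologies in use is linearly unstable.
\item[(2)] For every odd $n\ge3$ there is a cost matrix such that, for all large $\beta$, some profits yield a linearly stable inner equilibrium.
\end{itemize}
\end{proposition}

\section{Conclusions}\label{Conc}

With two technologies and constant profits, adjustment costs only affect which technology wins. With three, they can prevent any technology from winning, and the cost matrices that allow this are exactly those with at least two bridges. The pattern of conversion costs thus matters for policy, and it can reverse the effect of a production subsidy.

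For $n\ge4$ we do not have an exact criterion. Counting bridges is not enough, since $C_{ij}=(i-j)^2$ is reversible and has $n-2$ bridges. We also leave open whether Proposition \ref{PropOne}(2) extends to $n\geq4$ in discrete time, and what form the oscillations of Proposition \ref{PropTwo}(2) take.

\appendix

\section{General properties of model \eqref{Map}}\label{AppA}

Put
\[
A_{ij}=e^{\beta(\Pi_j-\Pi_i-C_{ij})},\qquad f=Ax,\qquad s_i=\frac{x_i}{f_i},\qquad g=A^{\top}s,\qquad Q_{ji}=\frac{s_iA_{ij}}{g_j},\qquad M=Q(I-P).
\]
Then $A_{ii}=1$, $A_{ij}A_{ji}<1$ for $i\neq j$, and
\[
P_{ij}=A_{ij}x_j/f_i,\qquad T_j(x)=x_jg_j(x).
\]
All these functions are analytic near $\Delta$, and $f,g$ are positive on $\Delta$. The rows of $P$ and $Q$ sum to one. Each face is invariant and carries the model for the technologies in use there.

We identify the interior of $\Delta$ with $\mathbb R^n/\mathbb R\mathbf 1$ through $x\mapsto\log x$, and call these \emph{logarithmic coordinates}. A bar denotes the map that a matrix induces on this quotient. Let $\mu_1,\dots,\mu_{n-1}$ be the eigenvalues of $\bar M$.

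\begin{lemma}\label{LemGen}
For all costs, profits and $\beta>0$:
\begin{itemize}
\item[(P1)] We have $g_j(e_i)=A_{ij}$, and the eigenvalues at $e_i$ are $A_{ij}$, $j\ne i$. Strict vertices are asymptotically stable for \eqref{Map} and \eqref{Flow}.
\item[(P2)] In logarithmic coordinates, $T$ is the identity plus a bounded map, and its derivative is $I+\bar M$. Moreover, $\sum_k\mu_k=\tr M$, and $\prod_k\mu_k$ has the sign of $\det A$.
\item[(P3)] If $\det A\ne0$, there is at most one inner equilibrium.
\item[(P4)] The initial states whose orbits converge to a linearly unstable equilibrium form a null set.
\item[(P5)] If $n=3$ and $\det A<0$, then $\det(I+\bar M)>0$ throughout the interior.
\item[(P6)] If $i$ is not a bridge, then $A_{kj}\geq A_{ki}A_{ij}$, $f_k\ge A_{ki}f_i$ and $g_j\ge A_{ij}g_i$ for all $j,k$.
\end{itemize}
\end{lemma}

The next lemma is the key to Proposition \ref{PropOne}.

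\begin{lemma}\label{LemBridge}
Suppose that no technology other than $b$ is a bridge. Let $\mathcal E$ be the set of $i\ne b$ such that $A_{ij}>1$ for some $j$, and let $\Delta'$ be the face where $x_i=0$ for all $i\in\mathcal E$. Define
\[
\Lambda(x)=(1+\tr M)\,\frac{f_b(T(x))}{f_b(x)},\qquad
\lambda(x)=\sum_jg_jM_{jj}+\frac{f_b(T(x))}{f_b(x)}-1 .
\]
Then $\Lambda\ge1$ on $\Delta$ and $\lambda\ge0$ on $\Delta'$. Both inequalities are strict at every point that is not a vertex.
\end{lemma}

\section{Technical results and proofs}\label{AppB}

\begin{proof}[Proof of Lemma \ref{LemGen}]
At $x=e_i$ we have $s=e_i$, which gives (P1).

For (P2), note that $\log T_j=\log x_j+\log g_j$, where $\log g_j$ is bounded and unchanged when $x$ is rescaled. Since $\partial\log g_j/\partial\log s_i=Q_{ji}$ and $\partial\log s_i/\partial\log x_k=\delta_{ik}-P_{ik}$,
\begin{equation}\label{Der}
\partial\log g_j/\partial\log x_k=M_{jk}.
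\end{equation}
As $M\mathbf 1=0$, we have $\tr\bar M=\tr M$. Also $\det\bar M=\det Q\,\det(I-\bar P)$. The last factor is positive, because the Perron--Frobenius theorem puts the eigenvalues of $\bar P$ inside the unit circle. Finally, $Q$ arises from $A^\top$ by positive scalings of rows and columns.

At an inner equilibrium $A^\top s=\mathbf 1$, which determines $s$ if $\det A\ne0$. Then $x=\diag(s)Ax$ determines $x$ as a Perron vector. This gives (P3).

For (P4), work in the affine hull of $\Delta$. The analytic function $\det DT$ is nonzero at the vertices, so it vanishes only on a null set. Hence preimages of null sets are null. Let $p$ be a linearly unstable equilibrium. Split the tangent space as $E^u\oplus E^{cs}$, where $E^u\neq\{0\}$ belongs to the eigenvalues of modulus above one. For suitable norms, some $r>1$ and some $\delta>0$, $DT(p)$ multiplies lengths by at least $r+\delta$ on $E^u$ and by at most $r-\delta$ on $E^{cs}$. Use the maximum of the two norms, and choose an open ball $U_p$ around $p$ on which $\|DT-DT(p)\|\le\delta$.

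If $x,y\in U_p$ and $x-y$ lies in the cone $\|v^u\|\ge\|v^{cs}\|$, then $T(x)-T(y)$ lies in this cone and has length at least $r\|x-y\|$. So the set of points whose forward orbits stay in $U_p$ meets each translate of $E^u$ at most once. It is null by Fubini's theorem. Countably many balls $U_p$ cover all linearly unstable equilibria, and an orbit converging to one of these eventually stays in one such ball. This gives (P4).

For (P5), expanding $2\times2$ determinants yields
\[
\det(I+\bar M)=\det(I-\bar Q\bar P)+(\tr\bar Q+\det\bar Q)-\det\bar Q\,\tr\bar P .
\]
The first term is positive because $QP$ is a positive stochastic matrix. The second is the sum of the principal $2\times2$ minors of $Q$, which are positive since $A_{ij}A_{ji}<1$. Likewise $\tr\bar P+\det\bar P>0$. As $\det\bar P$ and $\det\bar Q$ are negative, we get $\tr\bar P>0$ and $-\det\bar Q\,\tr\bar P>0$.

The first inequality of (P6) restates $C_{kj}\le C_{ki}+C_{ij}$. Multiplying it by $x_j$ and summing over $j$ gives the second. Multiplying it by $s_k$ and summing over $k$ gives the third.
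\end{proof}

\begin{proof}[Proof of Lemma \ref{LemBridge}]
Put $\theta_i=A_{bi}f_i/f_b$, so that $\theta_b=1$ and $\theta_is_i=P_{bi}$. For $i\ne b$, (P6) gives $\theta_i\le1$ and
\begin{equation}\label{Gap}
P_{bj}-\theta_iP_{ij}=(A_{bj}-A_{bi}A_{ij})\,x_j/f_b\ge0 .
\end{equation}
Since the rows of $P$ sum to one, every matrix $R$ satisfies
\begin{equation}\label{Id}
\sum_iR_{ii}+\sum_{i,j}(P_{bj}-P_{ij})R_{ji}
=\sum_i\theta_iR_{ii}+\sum_{i\ne b}\sum_j\Big[(P_{bj}-\theta_iP_{ij})R_{ji}+(1-\theta_i)P_{ij}(R_{ii}-R_{ji})\Big].
\end{equation}
Note also that $f_b(T(x))/f_b(x)=\sum_jP_{bj}g_j$.

Take $R=Q$. The left side of \eqref{Id} is $1+\tr M$. For $i\neq b$, (P6) gives $Q_{ji}\le Q_{ii}$, so each bracket is nonnegative. By Jensen's inequality,
\[
1+\tr M\ \ge\ \sum_i\frac{P_{bi}}{g_i}\ \ge\ \Big(\sum_iP_{bi}g_i\Big)^{-1},
\]
which says that $\Lambda\ge1$.

Now take $R_{ji}=g_jQ_{ji}=s_iA_{ij}$. The left side of \eqref{Id} is $\lambda+1$, and $\sum_i\theta_iR_{ii}=1$. On $\Delta'$ we have $R_{ii}-R_{ji}=s_i(1-A_{ij})\ge0$ for $i\ne b$. Hence $\lambda\ge0$ there.

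If $x$ is not a vertex, choose $i\ne j$ with $x_i,x_j>0$, ordered so that $C_{bi}\ge C_{bj}$. Then $i\ne b$ and $C_{bi}+C_{ij}>C_{bj}$. So \eqref{Gap} is strict, and $R_{ji}>0$ for both choices of $R$. Both inequalities are therefore strict.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropRev}]
Put $d=Sx$ and
\[
V=\sum_ix_i(d_i-W)^2=\tfrac12\sum_{i,k}x_ix_k(d_i-d_k)^2 .
\]
Below, $c_1,c_2,\dots$ are positive constants. The rows of $S$ are multiples of those of $A$, and $S$ is symmetric. Hence $P_{ji}=S_{ji}x_i/d_j$ and
\[
g_j=\sum_ix_iS_{ij}/d_i=\sum_iP_{ji}\,d_j/d_i .
\]
The $d_i$ lie between two positive constants, and so do the ratios $S_{ji}/d_j$. This has two consequences. First,
\begin{equation}\label{Step}
\|T(x)-x\|_1\le c_1\sum_{i,j}x_ix_j|d_i-d_j|\le c_1\sqrt{2V}.
\end{equation}
Second, the variance of $i\mapsto d_j/d_i$ under the weights $P_{ji}$ is at least a constant times $V$. The logarithm is strongly concave on compact intervals, so
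\[
\log g_j\ge\sum_iP_{ji}\log(d_j/d_i)+c_2V .
\]
The numbers $\nu_{ji}=x_jS_{ji}x_i/W$ form a symmetric probability distribution, and $\nu_{ji}=P_{ji}\sum_k\nu_{jk}$. Jensen's inequality gives
\[
\log\frac{W(T(x))}{W(x)}=\log\sum_{j,k}\nu_{jk}g_jg_k\ge2\sum_{j,k}\nu_{jk}\log g_j
\ge2\sum_{j,i}\nu_{ji}\log\frac{d_j}{d_i}+2c_2V=2c_2V .
\]
Thus $W(T(x))-W(x)\ge c_3V$. Together with \eqref{Step}, this proves (1).

Along an orbit, $W$ increases to a limit $W_\infty$. Put $\delta_t=W_\infty-W(x(t))$. If some $\delta_t$ vanishes, the orbit has reached an equilibrium, so assume that none does. Under the substitution $x_i=y_i^2$, $W$ becomes an analytic function on the unit sphere whose gradient has length $4\sqrt V$. The \L ojasiewicz gradient inequality and compactness give $\gamma\in(0,1)$ such that $\sqrt{V(x(t))}\ge c_4\delta_t^{\gamma}$ for large $t$. Therefore
\[
\delta_t^{1-\gamma}-\delta_{t+1}^{1-\gamma}\ge(1-\gamma)\delta_t^{-\gamma}(\delta_t-\delta_{t+1})\ge c_5\sqrt{V(x(t))}.
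\]
By \eqref{Step} the orbit has finite length, which proves (2).

At a mixed equilibrium, restrict to the technologies in use. There $V=0$, so $Q=P=S\diag(x)/W$. This matrix is similar to the symmetric matrix $(\sqrt{x_ix_j}S_{ij}/W)$, whose principal $2\times2$ submatrices are positive definite. By interlacing, $P$ has at least two positive eigenvalues. Its Perron root $1$ is simple, so it has an eigenvalue $\kappa\in(0,1)$. By (P2), $1+\kappa(1-\kappa)>1$ is an eigenvalue of the equilibrium. Lock-in now follows from (2) and (P4).
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropOne}]
At a mixed equilibrium, restrict to the technologies in use. There is still at most one bridge, so Lemma \ref{LemBridge} gives $\tr M>0$. Some $\mu_k$ then has positive real part, and $|1+\mu_k|>1$. This proves (1). From now on, choose $b$ as in Lemma \ref{LemBridge} and assume that there are no ties.

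\emph{Part (3), and part (2) when $\det A\ge0$.} For $t\in\mathbb N$, let $J_t$ be the Jacobian determinant of the time-$t$ map in logarithmic coordinates. In case (2), (P2) and Lemma \ref{LemBridge} give
\[
\det(I+\bar M)=1+\tr M+\mu_1\mu_2\ge\Lambda(x)\,\frac{f_b(x)}{f_b(T(x))}>0 .
\]
So $T$ is a proper local diffeomorphism of the plane, and hence a diffeomorphism. In case (3), the divergence is $\sum_jg_jM_{jj}$ by \eqref{Der}, and this equals $\lambda-\frac{d}{dt}\log f_b$. Since $\log f_b$ is bounded, in the two cases we have
\begin{equation}\label{Growth}
\log J_t\ge\sum_{k<t}\log\Lambda(x(k))-O(1),\qquad \log J_t\ge\int_0^t\lambda(x(\tau))\,d\tau-O(1).
\end{equation}

The time-$t$ map is injective and moves points by $O(t)$. The integral of $J_t$ over a fixed ball is therefore $O(t^{n-1})$. It follows that $\sum_tt^{-n-1}J_t$ is finite almost everywhere, so $\limsup t^{-1}\log J_t\le0$ for almost every initial state. Fix such a state.

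If $i\in\mathcal E$ and $A_{ij}>1$, then $x_j/x_i$ grows exponentially by (P6). So the orbit approaches $\Delta'$. Let $m$ be any weak limit of the empirical distributions of the orbit up to time $t$. It is carried by $\Delta'$, and \eqref{Growth} gives $\int\log\Lambda\,dm\le0$ or $\int\lambda\,dm\le0$, respectively. By Lemma \ref{LemBridge}, $m$ is carried by the vertices of $\Delta'$. All of these, except possibly $e_b$, are strict.

If some such $m$ gives weight to a strict vertex, the orbit enters the basin of that vertex and converges to it. Otherwise the empirical distributions converge to the point mass at $e_b$, and $A_{bj}>1$ for some $j$. Then $t^{-1}\log x_j(t)$ tends to $\log A_{bj}>0$ in case (2), and to $A_{bj}-1>0$ in case (3). This contradicts $x_j\le1$.

\emph{Part (2) when $\det A<0$.} By (P2) and (P5), $T$ is an orientation-preserving diffeomorphism of the plane. By (P3) it has at most one fixed point $p$ there. As $\mu_1\mu_2<0$, the index of $p$ is $-1$.

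We use the following case of Franks (1988, Proposition 1.3). Suppose that an orientation-preserving homeomorphism of the plane has only isolated fixed points, and that some open disk is disjoint from its first image but meets a later image. Then some fixed point has positive index.

A small disk around a non-fixed limit point of an orbit would have this property. So the limit set $\omega$ of any orbit lies in $Y=\partial\Delta\cup\{p\}$, where $p$ is omitted if it does not exist.

On the edge from $e_i$ to $e_j$,
\[
g_j-g_i=s_i(A_{ij}-1)+s_j(1-A_{ji}),
\]
where $s_j$ rises from $0$ to $1$ and $s_i$ falls from $1$ to $0$. If $A_{ij}>1$, then $A_{ji}<1$, $\Pi_j>\Pi_i$, and all points of the open edge move towards $e_j$. If $A_{ij},A_{ji}<1$, the open edge contains one equilibrium, and its other points move away from it. Define $L$ on $Y$ by $L(e_i)=\Pi_i$, by $L=\min_i\Pi_i-1$ at mixed equilibria, and by linear interpolation along the edges. Then $L$ is continuous, and $L\circ T>L$ except at the finitely many equilibria.

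The compact invariant set $\omega$ is internally chain transitive (Hirsch et al.\ (2001, Lemma 2.1)). That is, for every $\varepsilon>0$, any point of $\omega$ can be joined to any other by a sequence $y_k\in\omega$ with $\|y_{k+1}-T(y_k)\|<\varepsilon$. Suppose that $L$ is not constant on $\omega$. Choose $\ell$ strictly between its extremes and different from its values at equilibria. On the compact set $\omega\cap\{L\ge\ell\}$, the minimum of $L\circ T$ exceeds $\ell$. For small $\varepsilon$ no chain can leave this set, a contradiction.

So $L$ is constant on $\omega$, and $\omega$ is a finite set of equilibria. By chain transitivity it is a single point. Every equilibrium other than a strict vertex is linearly unstable, by (1) and (P1). Now (P4) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropTwo}]
\emph{Step 1: a limit map.} By \eqref{Profits}, $A_{BH}=1/2$ and $A_{HG}=\alpha$. Put $\Gamma=C_{BH}+C_{HG}+C_{GB}$ and $\varepsilon=A_{GB}=2e^{-\beta\Gamma}/\alpha$. Then
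\[
A_{BG}=\frac\alpha2e^{-\beta(C_{BG}-C_{BH}-C_{HG})},\qquad
A_{GH}=\frac1\alpha e^{-\beta(C_{HG}+C_{GH})},\qquad
\frac{A_{HB}}{\varepsilon}=\alpha e^{-\beta(C_{HB}-C_{HG}-C_{GB})}.
\]
By \eqref{Two}, these three numbers and $\varepsilon$ tend to zero as $\beta\to\infty$. In particular there are no ties for large $\beta$, and $\det A\to1$.

In the coordinates $u=x_H/(\varepsilon x_B)$ and $v=x_G/(\varepsilon x_B)$, the map is $(u,v)\mapsto(ug_H/g_B,\,vg_G/g_B)$, with
\[
s_B=\frac1{1+\varepsilon u/2+\varepsilon A_{BG}v},\qquad
s_H=\frac{u}{A_{HB}/\varepsilon+u+\alpha v},\qquad
s_G=\frac{v}{1+A_{GH}u+v}.
\]
On compact subsets of the open quadrant it converges in $C^1$ to
\[
F(u,v)=\Big(u\big(\tfrac12+\rho\big),\ v(\alpha\rho+\sigma)\Big),\qquad \rho=\frac{u}{u+\alpha v},\quad\sigma=\frac{v}{1+v}.
\]

\emph{Step 2: the equilibrium.} Let $3/2<\alpha<2$. The only fixed point of $F$ has $\rho=1/2$ and $\sigma=1-\alpha/2$, that is, $u=2-\alpha$ and $v=(2-\alpha)/\alpha$. Its Jacobian in $(\log u,\log v)$ is
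\[
I+\frac14\begin{pmatrix}1&-1\\ \alpha&\alpha-\alpha^2\end{pmatrix}.
\]
The characteristic polynomial $\chi$ satisfies
\[
\chi(1)=\frac{\alpha(2-\alpha)}{16}>0,\qquad
\chi(-1)=4+\frac{1+\alpha-\alpha^2}{2}+\chi(1)>0,\qquad
\chi(0)=1+\frac{4+6\alpha-5\alpha^2}{16}.
\]
So both eigenvalues lie inside the unit circle if $\alpha>\alpha^*$, and both lie outside it if $\alpha<\alpha^*$. Such a fixed point persists, with its stability type, under small $C^1$ perturbations. This proves (1).

\emph{Step 3: a compact set that every orbit of $F$ approaches.} Put $w=u/(\alpha v)=\rho/(1-\rho)$, and let a prime denote the next period. Then
\begin{equation}\label{wv}
w'=w\,\frac{\frac12+\rho}{\alpha\rho+\sigma}=\frac{1+3w}{2(\alpha+\sigma/\rho)},\qquad v'=u(1-\rho)+\frac{v^2}{1+v}.
\end{equation}
Put $w_*=1/(2\alpha-3)>1$. Since $w'\le(1+3w)/(2\alpha)$, eventually $w\le2w_*$. We claim that every orbit converges to the fixed point or visits
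\[
Z=\{1\le w\le2w_*,\ \ 1-\alpha/2\le v\le3\}
\]
infinitely often. Note that $Z$ contains the fixed point.

Suppose first that $w\ge1$ for all large $t$, or that $w<1$ for all large $t$. Then $u$ is eventually monotone, and there are three cases.
\begin{itemize}
\item If $u$ has a finite positive limit, then $w\to1$ and the orbit converges to the fixed point.
\item If $u\to\infty$, then eventually $1\le w\le 2w_*$, so $v\to\infty$ and $\sigma\to1$. Hence $w'/w\le\max\{1/(2\sigma),1/\alpha\}\le2/3$ for large $t$, a contradiction.
\item If $u\to0$, then eventually $w<1$. By \eqref{wv}, $v'<v$ whenever $v\ge1$ and $u<1/2$, so $v$ is bounded. Its upper limit $\bar v$ satisfies $\bar v\le\bar v^2/(1+\bar v)$, so $v\to0$. The inequality $1/w'\le2\alpha+2\sigma/w$ now shows that $w$ is bounded away from zero. Thus $\sigma/\rho\to0$, and \eqref{wv} gives $w\to w_*>1$, a contradiction.
\end{itemize}

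Otherwise there are arbitrarily late maximal runs $t_0\le t\le t_1$ of times with $w\ge1$. At time $t_0-1$ we have $w'>w$, which forces $\sigma<1/2$, that is, $v<1$. At time $t_1$ we have $w'<1\le w$, so \eqref{wv} gives $\alpha+\sigma/\rho>2$. As $\rho\geq 1/2$, it follows that $v>\sigma>1-\alpha/2$. Consider the first time in the run at which $v\ge1-\alpha/2$. One period earlier $v<1$, and $v'<3v$ always holds. So the orbit is in $Z$ at that time, which proves the claim.

\emph{Step 4: return to $T$.} Let $U\supset Z$ be open, with compact closure $\bar U$ in the open quadrant. By Step 3, each point of $\bar U$ has a compact neighborhood that some iterate $F^k$, $k\ge1$, maps into $U$. Finitely many of these neighborhoods cover $\bar U$. Let $N$ be the largest $k$ used. For large $\beta$ the same inclusions hold for $T$. Every orbit of $T$ from $U$ then stays in the compact set $\bigcup_{k\le N}T^k(\bar U)$, which lies in the interior of $\Delta$.

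If $\alpha<\alpha^*$, then by (P3) and Step 2 the only inner equilibrium is linearly unstable. By (P4), almost every orbit from $U$ fails to converge. This proves (2). The finitely many inclusions, the stability type and the condition $\det A\ne0$ all survive small changes of the parameters.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm}]
By Proposition \ref{PropOne}, (a) implies (b) and (c). Suppose that (a) fails. Name two bridges $H$ and $G$, and the remaining technology $B$, so that the tour $B\to H\to G\to B$ costs no more than its reverse. Call its cost $\Gamma$.

Adding $C_{ki}$ to both sides of $C_{ij}+C_{jk}<C_{ik}$ shows that $j$ is a bridge exactly when one of the two tours costs less than $C_{ik}+C_{ki}$. Hence $\Gamma<C_{BG}+C_{GB}$ and $\Gamma<C_{BH}+C_{HB}$, which is \eqref{Two}. By Proposition \ref{PropTwo}(1), both (b) and (c) fail.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropSub}]
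Mixed equilibria on an edge are linearly unstable by Proposition \ref{PropRev}(3). So the equilibrium is inner and solves $g=\mathbf 1$. Linear stability gives $\mu_1\mu_2>0$. Hence $\det A>0$ by (P2), and the implicit function theorem applies.

Put $y=\beta^{-1}\partial\log x/\partial\Pi_G$, so that $x^\top y=0$. By \eqref{Map}, at fixed $x$ we have $\beta^{-1}\partial\log g/\partial\Pi_G=(I-QP)e_G$. Together with \eqref{Der}, this gives $My+(I-QP)e_G=0$. Since $I-QP=M+I-Q$, the vector $z=y+e_G$ satisfies
\[
(I-P)z=(I-Q^{-1})e_G .
\]
For $\{i,k\}=\{B,H\}$, the entry $-(Q^{-1})_{iG}$ is a positive multiple of $A_{Gi}-A_{Gk}A_{ki}$. This is nonnegative for $i=H$ because $B$ is not a bridge. It is positive for $i=B$ because \eqref{Two} gives $C_{GB}<C_{HB}$.

Thus $z_i\ge(Pz)_i$ for $i\neq G$. As $P$ is positive, $z$ can attain its minimum at such an $i$ only if it is constant. In either case $z_G=\min_iz_i\le x^\top z=x_G$. Therefore $y_G\le-(1-x_G)$.
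\end{proof}

\begin{proof}[Proof of Proposition \ref{PropOdd}]
The matrix $A$ has the same principal minors as $(e^{-\beta C_{ij}})$. Under the assumption of (1), the latter is strictly diagonally dominant with unit diagonal, so these minors are positive. Restrict to the technologies in use. If their number is even, then by (P2) an odd number of eigenvalues $\mu_k$ have a positive product. One of them is real and positive, which proves (1).

For (2), let $n=2m+1$, with technologies $B$ and $H_k,G_k$ for $1\le k\le m$. Let the conversions $B\to H_k$, $H_k\to G_k$ and $G_k\to B$ cost $1$, and all others cost $3$. Give each pair $H_k,G_k$ the profits \eqref{Profits} with $\alpha=9/5$. Each triple $B,H_k,G_k$ satisfies \eqref{Two}, and the entries of $A$ between different pairs are at most $\alpha e^{-2\beta}$.

The computation of Step 1 in the proof of Proposition \ref{PropTwo} now shows that, in the coordinates $x_i/(\varepsilon x_B)$, $T$ converges in $C^1$ on compact sets to the product of $m$ copies of $F$. This product has a linearly stable fixed point, which persists for large $\beta$.
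\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Absil, P.-A., R. Mahony, and B. Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization} 16, 531--547.
\item Allesina, S. and J. M. Levine (2011). A competitive network theory of species diversity. \emph{Proceedings of the National Academy of Sciences} 108, 5638--5642.
\item Alutto, M., F. Dabbene, A. Fontan, K. H. Johansson, and C. Ravazzi (2026). Competition, switching, and control in coupled adoption-opinion dynamics. arXiv:2611.04407.
\item Arthur, W. B. (1989). Competing technologies, increasing returns, and lock-in by historical events. \emph{Economic Journal} 99, 116--131.
\item Blahut, R. E. (1972). Computation of channel capacity and rate-distortion functions. \emph{IEEE Transactions on Information Theory} 18, 460--473.
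\item Eshel, I. and E. Akin (1983). Coevolutionary instability of mixed Nash solutions. \emph{Journal of Mathematical Biology} 18, 123--133.
\item Franks, J. (1988). Generalizations of the Poincar\'e--Birkhoff theorem. \emph{Annals of Mathematics} 128, 139--151.
\item Guney, B. and M. Richter (2022). Games with switching costs and endogenous references. \emph{Theoretical Economics} 17, 617--650.
\item G\"ursan, C. and V. de Gooyert (2021). The systemic impact of a transition fuel: Does natural gas help or hinder the energy transition? \emph{Renewable and Sustainable Energy Reviews} 138, 110552.
\item Hirsch, M. W., H. L. Smith, and X.-Q. Zhao (2001). Chain transitivity, attractivity, and strong repellors for semidynamical systems. \emph{Journal of Dynamics and Differential Equations} 13, 107--131.
\item Hofbauer, J. and K. Sigmund (1998). \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press.
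\item Kingman, J. F. C. (1961). A matrix inequality. \emph{Quarterly Journal of Mathematics} 12, 78--80.
\item Lee, J. D., I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht (2019). First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming} 176, 311--337.
\item Losert, V. and E. Akin (1983). Dynamics of games and genes: Discrete versus continuous time. \emph{Journal of Mathematical Biology} 17, 241--251.
\item Norman, T. W. L. (2009). Rapid evolution under inertia. \emph{Games and Economic Behavior} 66, 865--879.
\item Radi, D. and F. Westerhoff (2024). The green transition of firms: The role of evolutionary competition, adjustment costs, transition risk, and green technology progress. arXiv:2410.20379, whose numbering we follow. Revised version in \emph{Macroeconomic Dynamics} 29 (2025), e165.
\item Zeppini, P. (2015). A discrete choice model of transitions to sustainable technologies. \emph{Journal of Economic Behavior \& Organization} 112, 187--203.
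\end{list}}

\end{document}
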